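# On strong and total augmented Lagrange duality for almost every tilt of a convex objective with a smooth finite-rank term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka characterized strong and total Lagrange duality for convex problems by a closedness condition and by a subdifferential condition. We show that, if the constraint function maps into a separable metrizable locally convex space, the same conditions characterize duality for nonconvex objective functions $f+u\circ T$. Here $f$ is convex, $T$ is a continuous linear operator of finite rank and $u$ is of class $C^1$. The Lagrangian is augmented by a convex term with derivative zero at the origin. Duality then holds for almost every linear perturbation of $u$, with the constraints unperturbed, and every Karush–Kuhn–Tucker multiplier is dual optimal. The strong duality statement is global and needs $u$ to be Lipschitz, while the total duality statement is local. Examples show that the exceptional null set, the finite rank and the metrizability cannot be omitted, and that quadratic augmentation does not suffice.

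**Keywords.** Conjugate functions, augmented Lagrangian, Farkas–Minkowski condition, basic constraint qualification, stable strong duality, nonconvex optimization

## 1 Introduction

Consider the optimization problem

$$(P)\qquad \inf_{x\in\mathcal A}h(x),\qquad \mathcal A=\{x\in U:\ g(x)\in -C\},$$

where $X$ and $Y$ are separated locally convex spaces, $U\subseteq X$ is closed and convex, $C\subseteq Y$ is a closed convex cone and $g:X\to Y\cup\{\infty\}$ is proper, $C$-convex and $C$-epi-closed. Boţ, Grad and Wanka [3] proved that a closedness condition $(C(0,\mathcal A))$ is equivalent to strong Lagrange duality for all convex objective functions satisfying a condition $(CC)$. They gave parallel characterizations of stable strong duality and of total duality.

Fang, Li and Ng [10, 11] removed the lower semicontinuity assumptions, and recent closedness criteria can be found in [6]. For differences of convex functions, closedness gives a Toland–Fenchel–Lagrange duality [7], in which the multiplier changes with the linearization of the concave part.

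We ask whether the conditions of [3] provide a single optimal multiplier when $h$ is not convex. Put
$$S=\{(x,y):\ x\in U\cap\operatorname{dom}g,\ y\in g(x)+C\}.$$
Let $\Omega$ be the set of continuous convex functions $\omega:Y\to\mathbb R_+$ with $\omega(0)=0$ and $\lim_{t\downarrow0}\omega(ty)/t=0$ for all $y\in Y$. Following the scheme of [17] and [18, Section 11.K], we attach to $(P)$ the dual problem

$$(D_a)\qquad \sup_{\lambda\in C^*,\ \omega\in\Omega}\ \inf_{(x,y)\in S}\,[h(x)+\langle\lambda,y\rangle+\omega(y)].$$

Fixing $\omega=0$ gives the Lagrange dual. For convex $h$, strong duality for $(D_a)$ is the same as strong Lagrange duality (Remark 1). In general $\omega$ has no first-order effect, so an optimal $\lambda$ keeps its meaning as a shadow price.

Let $Y$ be separable and metrizable. Our main result says that $(C(0,\mathcal A))$ is equivalent to strong duality between $(P)$ and $(D_a)$, for almost every $p\in\mathbb R^k$, for all objective functions
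$$h_p(x)=f(x)+u(Tx)-\langle p,Tx\rangle .$$
Here $f$ is convex and satisfies $(CC)$, $T:X\to\mathbb R^k$ is linear and continuous, and $u$ is any Lipschitz $C^1$ function. For $k=0$ this is the statement of [3, Theorem 2]. For a compact $U\subseteq\mathbb R^n$ it covers every sum of a finite convex function and a $C^1$ function.

The closest earlier results for nonconvex problems are of three kinds.

- Augmented Lagrange multipliers exist under second-order stability or second-order sufficient conditions [17, 19].
- Such conditions hold generically for sufficiently smooth or semi-algebraic data, when the objective function and the constraints are both perturbed [20, 8].
- Exact penalization and duality for the sharp Lagrangian are equivalent to calmness [4, 15]. Their augmenting term is a norm, and calmness does not imply strong duality for $(D_a)$ (Example 1).

We keep the constraints fixed and assume no interiority, error bound or second-order condition. To our knowledge the result is new even for finitely many convex inequalities in $\mathbb R^n$ satisfying Slater's condition.

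Section 2 recalls the results of [3] and proves four lemmas on Lebesgue measure. Section 3 treats strong duality and the sharpness of the hypotheses. Section 4 treats total duality and marginal values, and Section 5 concludes.

## 2 Preliminaries

The assumptions on $X,Y,U,C,g$ made above hold throughout. Thus $S$ is convex, $\mathcal A$ is closed and convex, and $(x,0)\in S$ if and only if $x\in\mathcal A$. The last fact gives weak duality for $(D_a)$. The function $f:X\to\mathbb R\cup\{+\infty\}$ is always proper, convex and lower semicontinuous, with $\mathcal A\cap\operatorname{dom}f\ne\emptyset$.

We write $\delta_B$ and $\sigma_B$ for the indicator and support functions of a set $B$, and $G^*$ for the conjugate of a function $G$. The symbols $\Box$ and $\operatorname{ri}$ denote infimal convolution and relative interior. For $\lambda$ in the dual cone $C^*$, the function $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. *Strong duality* means that the primal and dual values agree and the dual has an optimal solution.

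The conditions of [3] are the following, with closedness taken in the weak\* topology.

- $(C(f,\mathcal A))$: the set $\bigcup_{\lambda\in C^*}\operatorname{epi}(f+(\lambda g)+\delta_U)^*$ is closed.
- $(CC)$: the set $\operatorname{epi}f^*+\operatorname{epi}\sigma_{\mathcal A}$ is closed. This holds if $f$ is continuous at a point of $\mathcal A$, and it is preserved when an element of $X^*$ is added to $f$.
- $(GBCQ(f,\mathcal A))$: $\partial(f+\delta_{\mathcal A})(x)=\mathcal N_f(x)$ for all $x\in\mathcal A\cap\operatorname{dom}f$, where
$$\mathcal N_f(x)=\bigcup_{\lambda\in C^*,\ (\lambda g)(x)=0}\partial(f+\delta_U+(\lambda g))(x).$$

**Theorem A** ([3, Theorems 1–3, 6 and Corollary 1]).

(a) *$(C(f,\mathcal A))$ holds if and only if strong Lagrange duality holds for $f+x^*$ for every $x^*\in X^*$.*

(b) *$(GBCQ(f,\mathcal A))$ holds if and only if strong Lagrange duality holds for every $f+x^*$, $x^*\in X^*$, that attains its infimum over $\mathcal A$.*

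(c) *If $f$ satisfies $(CC)$, then $(C(0,\mathcal A))$ implies $(C(f,\mathcal A))$, and $(GBCQ(0,\mathcal A))$ implies $(GBCQ(f,\mathcal A))$.*

In $\mathbb R^k$ we write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about $0$, and $\operatorname{vol}$ for Lebesgue measure. A *rational ball* is a closed ball with rational centre and positive rational radius. We use the calculus of [16] and two facts about a proper convex function $H$ on $\mathbb R^k$.

- **(F1)** $H$ is differentiable at almost every point of its domain, and $\nabla H$ is continuous on the set where it exists [16, Theorem 25.5].
- **(F2)** The union over all $z$ of the sets $\partial H(z)\setminus\operatorname{ri}\partial H(z)$ is a null set. This is [9, Theorem 3.3], which rests on a theorem of Larman [13].

The first lemma concerns the cells of a power diagram (cf. [1]). Its monotonicity argument is familiar from displacement interpolation [14].

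**Lemma 1.** *Let $s_1,\dots,s_m\in\mathbb R^k$ be distinct, let $c_1,\dots,c_m\in\mathbb R$, and put*
$$P_i=\{a:\ \langle a,s_i\rangle-c_i\ge\langle a,s_l\rangle-c_l\ \text{ for all } l\}.$$
*Let $b_1,\dots,b_m\in\mathbb R^k$ satisfy $\langle b_i-b_l,s_i-s_l\rangle\ge0$ for all $i,l$. Then every measurable set $E$ satisfies*
$$\operatorname{vol}\bigcup_i\big((E\cap P_i)+b_i\big)\ge\operatorname{vol}E.$$

**Proof.** Let $a+b_i=a'+b_l$ with $a\in P_i$, $a'\in P_l$ and $i\ne l$. Then
$$\langle a,s_i-s_l\rangle\ge c_i-c_l\ge\langle a',s_i-s_l\rangle\ge\langle a,s_i-s_l\rangle,$$
so $a$ lies in a fixed hyperplane. Hence the translated cells overlap only in null sets. The cells $P_i$ cover $\mathbb R^k$, and the claim follows. □

Next comes a dilation inequality for unions of sections of a convex function. For a convex $H:\mathbb R^k\to\mathbb R$ and any $\gamma:\mathbb R^k\to\mathbb R_+$ put
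$$\Delta(s,q)=H(s)+H^*(q)-\langle q,s\rangle\ge0,\qquad \Gamma(\gamma)=\{q:\ \Delta(s,q)<\gamma(s)\text{ for some }s\}.$$
The set $\Gamma(\gamma)=\{H^*<(H-\gamma)^*\}$ is a Borel subset of $\operatorname{dom}H^*$.

**Lemma 2.** *For $0<\tau\le1$ one has $\operatorname{vol}\Gamma(\gamma)\le\tau^{-k}\operatorname{vol}\Gamma(\tau\gamma)$.*

**Proof.** The boundary of $\operatorname{dom}H^*$ is null, so it suffices to bound the measure of a compact set $E\subseteq\Gamma(\gamma)\cap\operatorname{int}\operatorname{dom}H^*$. Since $H^*$ is continuous near $E$, finitely many sets $\{q:\Delta(s_i,q)<\gamma(s_i)\}$ with distinct $s_i$ cover $E$.

Form the cells $P_i$ with $c_i=H(s_i)-\gamma(s_i)$, and take $b_i\in\partial H(s_i)$. If $q\in E\cap P_i$, the index $i$ maximizes $\gamma(s_l)-\Delta(s_l,q)$ over $l$, so $\Delta(s_i,q)<\gamma(s_i)$. The function $\Delta(s_i,\cdot)$ is convex and vanishes at $b_i$. Therefore
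$$\Delta(s_i,\tau q+(1-\tau)b_i)<\tau\gamma(s_i).$$
So $\Gamma(\tau\gamma)$ contains $\tau\bigcup_i\big((E\cap P_i)+(\tau^{-1}-1)b_i\big)$. By Lemma 1 this set has measure at least $\tau^k\operatorname{vol}E$. □

The following lemma adapts the contact set argument of Alexandrov, Bakelman and Pucci (see [5]).

**Lemma 3.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be convex and $L$-Lipschitz. Let $G$ be finite and continuous on a closed ball $B$, and equal to $+\infty$ outside $B$. There are countably many functions $H=Q+\tau\varphi\le G$, with $Q$ convex and Lipschitz and $0<\tau\le1$, such that almost every $p$ satisfies $H^*(p)=G^*(p)$ for one of them.*

**Proof.** For positive integers $R$ and $1/\tau$ put
$$Q(s)=\max_{a\in B_R}\,[\langle a,s\rangle-(G-\tau\varphi)^*(a)],\qquad H=Q+\tau\varphi .$$
Then $H\le G$, $H^*\ge G^*$ and $\operatorname{dom}H^*\subseteq B_{R+\tau L}$.

Fix $\eta>0$. By uniform continuity there are distinct points $s_1,\dots,s_m\in B$ such that, with $c_i=G(s_i)-\tau\varphi(s_i)$,
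$$\max_i\,[\langle a,s_i\rangle-c_i]\ge(G-\tau\varphi)^*(a)-\eta\qquad\forall a\in B_R.$$
Take $b_i\in\partial\varphi(s_i)$. For $a\in B_R\cap P_i$ and $p=a+\tau b_i$ we get
$$H(s)\ge G(s_i)+\langle p,s-s_i\rangle-\eta\qquad\forall s,$$
whence $H^*(p)\le G^*(p)+\eta$.

By Lemma 1, the closed set $\{H^*\le G^*+\eta\}\subseteq B_{R+\tau L}$ has measure at least $\operatorname{vol}B_R$. Letting $\eta\downarrow0$, we obtain the same for $\{H^*=G^*\}$. Hence
$$\operatorname{vol}\big(B_R\setminus\{H^*=G^*\}\big)\le\operatorname{vol}B_{R+\tau L}-\operatorname{vol}B_R .$$
For fixed $R$ the right-hand side tends to $0$ with $\tau$. □

**Lemma 4.** *Let $\psi\le\varphi$ be convex Lipschitz functions on $\mathbb R^k$ and let $u\in C^1(\mathbb R^k)$. For almost every $p$, each local minimizer $z$ of $\varphi+u-\langle p,\cdot\rangle$ has the following properties.*

(a) *$p-\nabla u(z)\in\operatorname{ri}\partial\varphi(z)$.*

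(b) *If $\psi(z)=\varphi(z)$ and $\partial\psi(z)=\partial\varphi(z)$, then $z$ is a strict local minimizer of $\psi+u-\langle p,\cdot\rangle$.*

**Proof.** Every local minimizer is a minimizer over some rational ball $B$ that contains it in its interior. We may therefore fix $B$, put $G=\varphi+u+\delta_B$, and consider only minimizers $z\in\operatorname{int}B$ of $G-\langle p,\cdot\rangle$.

By Lemma 3 and (F1), we may also fix $H=Q+\tau\varphi\le G$ and consider only the set $E$ of those $p$ at which $H^*$ is differentiable and equal to $G^*$. For such $p$ and $z$,
$$H(z)\le G(z)=\langle p,z\rangle-H^*(p)\le H(z).$$
Thus $H(z)=G(z)$, $p\in\partial H(z)$ and $z=\nabla H^*(p)$.

(a) Since $H\le\varphi+u$ near $z$, with equality at $z$, we have $\partial H(z)\subseteq\nabla u(z)+\partial\varphi(z)$. The set $\partial H(z)=\partial Q(z)+\tau\partial\varphi(z)$ has dimension at least that of $\partial\varphi(z)$. So the two sides of the inclusion have the same affine hull, and the inclusion passes to their relative interiors. By (F2), $p\in\operatorname{ri}\partial H(z)$ outside a null set.

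(b) Let $Z_0$ be the set on which $\psi=\varphi$ and $\partial\psi=\partial\varphi$. It is Borel, because the second equality means that the directional derivatives agree in all rational directions. By inner regularity it suffices to treat almost all $p$ in a compact set $E'\subseteq\{p\in E:\nabla H^*(p)\in Z_0\}$. By (F1), $Z=\nabla H^*(E')$ is a compact subset of $Z_0$.

Let $\gamma_j(s)=\varphi(s)-\psi(s)$ if $\operatorname{dist}(s,Z)\le1/j$, and $\gamma_j(s)=0$ otherwise. We claim that the decreasing sets $\Gamma(\tau\gamma_j)$ have empty intersection.

Suppose that $\Delta(s_j,q)<\tau\gamma_j(s_j)$ for all $j$. A subsequence of $(s_j)$ converges to some $z'\in Z$, and $\gamma_j(s_j)\to0$ along it. So $\Delta(z',q)=0$, that is,
$$q\in\partial H(z')=\partial Q(z')+\tau\partial\psi(z').$$
As $Q+\tau\psi$ and $H$ agree at $z'$, we get $Q(s)+\tau\psi(s)\ge\langle q,s\rangle-H^*(q)$ for all $s$. This means $\Delta(s,q)\ge\tau(\varphi-\psi)(s)$ for all $s$, a contradiction.

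Since $\operatorname{dom}H^*$ is bounded, the claim gives $\operatorname{vol}\Gamma(\tau\gamma_j)\to0$. By Lemma 2, $\operatorname{vol}\Gamma(\gamma_j)\to0$. So almost every $p\in E'$ lies outside some $\Gamma(\gamma_j)$. For $s\in B$ with $|s-z|\le1/j$ we then have
$$\psi(s)+u(s)-\langle p,s\rangle\ge H(s)-\gamma_j(s)-\langle p,s\rangle\ge-H^*(p)=\psi(z)+u(z)-\langle p,z\rangle .$$

Finally, apply (F1) to the functions $(\psi+u+\delta_{B'})^*$. It shows that, for almost every $p$, the function $\psi+u-\langle p,\cdot\rangle$ has only one minimizer over each rational ball $B'$. Its local minimizers are then strict. □

## 3 Characterizations for strong augmented Lagrange duality

Let $T:X\to\mathbb R^k$ be linear and continuous, and let $u\in C^1(\mathbb R^k)$. Put $w_p=u-\langle p,\cdot\rangle$ and $h_p=f+w_p\circ T$, and consider

$$(P_p)\qquad\inf_{x\in\mathcal A}h_p(x).$$

Its optimal value is denoted by $v(P_p)$, and its dual is $(D_a)$ with $h=h_p$. When $k=0$, "almost every $p$" means $p=0$.

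Let $F$ be the lower semicontinuous hull of the convex function
$$F_0(s)=\inf\{f(x):\ x\in\mathcal A,\ Tx=s\}.$$
If $F_0$ takes the value $-\infty$, then $v(P_p)=-\infty$ for all $p$ and strong duality is trivial. Otherwise $F$ is proper, $v(P_p)=\inf(F+w_p)$, and
$$F^*(q)=\sup_{x\in\mathcal A}\,[\langle q,Tx\rangle-f(x)].$$

For $q\in\operatorname{dom}F^*$ put
$$M(q)=\{\lambda\in C^*:\ f(x)+\langle\lambda,y\rangle\ge\langle q,Tx\rangle-F^*(q)\ \ \forall(x,y)\in S\},$$
and put $M(q)=\emptyset$ for other $q$. This is the set of Lagrange multipliers of the convex problem of minimizing $f-\langle q,T\cdot\rangle$ over $\mathcal A$. Since $F^*$ is affine on each set $\partial F(z)$,
$$(1-t)M(q)+tM(q')\subseteq M((1-t)q+tq')\qquad\forall q,q'\in\partial F(z),\ t\in[0,1].\tag{1}$$

For a local minimizer $z\in\operatorname{dom}F$ of $F+w_p$ and a neighbourhood $W$ of $z$, we study the inequality
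$$h_p(x)+\langle\lambda,y\rangle+\omega(y)\ge F(z)+w_p(z)\qquad\forall(x,y)\in S\text{ with }Tx\in W.\tag{2}$$

**Lemma 5.** *Let $F$ be proper, let $z\in\operatorname{dom}F$ be a local minimizer of $F+w_p$, and put $q=p-\nabla u(z)$. Then $q\in\partial F(z)$. If (2) holds with $\lambda\in C^*$ and $\omega\in\Omega$, then $\lambda\in M(q)$.*

**Proof.** The first assertion is the usual first-order condition. For the second, take $x_n\in\mathcal A$ with $Tx_n\to z$ and $f(x_n)\to F(z)$. Let $(x,y)\in S$ with $x\in\operatorname{dom}f$, and let $t>0$ be small. Then $((1-t)x_n+tx,\,ty)\in S$, and
$$\limsup_n h_p((1-t)x_n+tx)\le F(z)+w_p(z)+t\,[f(x)-\langle q,Tx\rangle+F^*(q)]+o(t).\tag{3}$$
Here we used the convexity of $f$ and the equalities $\nabla w_p(z)=-q$ and $F^*(q)=\langle q,z\rangle-F(z)$. Insert these points into (2), divide by $t$ and let $t\downarrow0$. □

*Remark 1.* Take $k=0$ in Lemma 5. It shows that, for $h=f$, strong duality for $(D_a)$ implies strong Lagrange duality. The converse follows by choosing $\omega=0$.

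The main step is a converse of Lemma 5 for almost every $p$.

**Lemma 6.** *Let $Y$ be separable and metrizable, and let $F$ be proper. For almost every $p$ the following holds. Let $z\in\operatorname{dom}F$ be a local minimizer of $F+w_p$ such that $M$ has nonempty values on $\operatorname{ri}\partial F(z)$, and put $q=p-\nabla u(z)$. Then $M(q)\ne\emptyset$, and every $\lambda\in M(q)$ satisfies (2) for some $W$ and some $\omega\in\Omega$.*

*If $Y$ is normed and $Y^*$ is norm separable, one can take $\omega(y)=o(\|y\|)$.*

**Proof.** For $k=0$ take $\omega=0$. Let $k\ge1$.

*Step 1: the exceptional set.* Let $K\subseteq\mathbb R^k$ be a closed ball whose interior meets $\operatorname{dom}F^*$, and let $\Lambda\subseteq Y^*$ be equicontinuous. Put
$$\varphi_K(s)=\sup_{a\in K}\,[\langle a,s\rangle-F^*(a)]=(F\,\Box\,\sigma_K)(s),$$
$$\psi_{K,\Lambda}(s)=\sup\{\langle a,s\rangle-F^*(a):\ a\in K,\ M(a)\cap\Lambda\ne\emptyset\}.$$
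We use $\psi_{K,\Lambda}$ only when the supremum is over a nonempty set. Both functions are convex and Lipschitz, and $\psi_{K,\Lambda}\le\varphi_K\le F$. By the definition of $M$,
$$\psi_{K,\Lambda}(Tx)\le f(x)+\sigma_\Lambda(y)\qquad\forall(x,y)\in S.\tag{4}$$

Let $(V_j)$ be a decreasing base of absolutely convex neighbourhoods of $0$ in $Y$, with polars $V_j^\circ$. Let $(y_i)$ be a dense sequence in $Y$. Denote by $\mathcal L$ the countable family of sets
$$\{\mu\in V_j^\circ:\ |\langle\mu,y_i\rangle-r_i|<1/n,\ i=1,\dots,n\},\qquad j,n\in\mathbb N,\ r_i\in\mathbb Q.$$
If $Y$ is normed with separable dual, let $\mathcal L$ consist instead of the open balls of radii $1/n$ centred in a countable norm dense subset of $Y^*$.

Discard the null sets given by Lemma 4 for all pairs $\psi_{K,\Lambda}\le\varphi_K$ and $\varphi_K\le\varphi_K$, with $K$ rational and $\Lambda\in\mathcal L$. Fix a remaining $p$, and fix $z$ and $q$ as in the statement. Write $w=w_p$ and $\alpha=F(z)+w(z)$.

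*Step 2: passing from $F$ to $\varphi_K$.* Let $K$ be a rational ball with $q\in\operatorname{int}K$. Since $q\in\partial F(z)$ and $\varphi_K^*=F^*+\delta_K$,
$$\varphi_K(z)=F(z),\qquad\partial\varphi_K(z)=K\cap\partial F(z).\tag{5}$$
We show that $z$ is a local minimizer of $\varphi_K+w$.

Choose $\eta>0$ with $q+B_{2\eta}\subseteq K$. The function $\tilde F=F-\langle q,\cdot\rangle$ has a global minimum at $z$, and $\tilde w=w+\langle q,\cdot\rangle$ has gradient $0$ there. Choose $r>0$ such that, on $z+B_r$, the point $z$ minimizes $F+w$ and $\tilde w$ is $\eta$-Lipschitz. For $|s-z|\le r/2$ and any $s'$,
$$F(s')+\sigma_K(s-s')+w(s)\ge\tilde F(s')+\tilde w(s)+2\eta|s-s'|.$$
If $|s'-z|\le r$, the right-hand side is at least $\tilde F(s')+\tilde w(s')\ge\alpha$. Otherwise it is at least $\tilde F(z)+\tilde w(z)-\eta r/2+\eta r\ge\alpha$. Thus $\varphi_K(s)+w(s)\ge\alpha$, as required.

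Lemma 4(a), (5) and $q\in\operatorname{int}K$ now give $q\in\operatorname{ri}\partial F(z)$. In particular $M(q)\ne\emptyset$.

*Step 3: multipliers near a given one.* Fix $\lambda\in M(q)$. Choose $q_1,\dots,q_m\in\operatorname{ri}\partial F(z)$ whose convex hull $\Pi$ is a neighbourhood of $q$ in the affine hull of $\partial F(z)$. Choose $\lambda_i\in M(q_i)$, and $j$ such that $V_j^\circ$ contains $\lambda$ and all $\lambda_i$.

For each $n$ take a set $\Lambda_n\in\mathcal L$ that contains $\lambda$ and has parameters $j,n$. In the case of a separable dual, take a ball of radius $1/n$ containing $\lambda$. The sublinear functions
$$\rho_n=\sigma_{\Lambda_n}-\langle\lambda,\cdot\rangle$$
satisfy $0\le\rho_n\le\nu$ for one continuous seminorm $\nu$. They tend to $0$ pointwise, since $\rho_n(y)\le2/n+\nu(y-y_i)$ for $i\le n$. In the case of a separable dual, $\rho_n\le2\|\cdot\|/n$.

For small $t>0$ the set $\Lambda_n$ contains $(1-t)\lambda+t\operatorname{co}\{\lambda_1,\dots,\lambda_m\}$. By (1), $M(a)$ then meets $\Lambda_n$ for all $a\in(1-t)q+t\Pi$. So there is a rational ball $K_n$, with $q$ in its interior, such that $M(a)$ meets $\Lambda_n$ for all $a\in K_n\cap\partial F(z)$.

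By (5), the function $\psi_n=\psi_{K_n,\Lambda_n}$ has the same value and the same subdifferential at $z$ as $\varphi_{K_n}$. By Step 2 and Lemma 4(b), $z$ is a strict local minimizer of $\psi_n+w$, with value $\alpha$.

*Step 4: construction of $\omega$.* Let $W$ be a closed ball about $z$ on which $z$ is the only minimizer of $\psi_1+w$. For $n\ge2$ choose an open neighbourhood $W_n$ of $z$ and a number $c_n>0$ such that
$$\psi_n+w\ge\alpha\ \text{ on }W_n,\qquad\psi_1+w\ge\alpha+c_n\ \text{ on }W\setminus W_n .$$
We may assume that $c_n$ decreases strictly to $0$. Put $c_1=+\infty$ and
$$\omega(y)=\nu(y)^2+\sup_{n\ge1}\max\{\rho_n(y)-c_{n+1}^2,\,0\}.$$
This function is convex and satisfies $0\le\omega\le\nu^2+\nu$, so it is continuous. If $\nu(y)\le c_l^2$, then $\omega(y)\le\nu(y)^2+\sup_{n\ge l}\rho_n(y)$. Hence $\omega\in\Omega$, and $\omega(y)=o(\|y\|)$ in the case of a separable dual.

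Let $(x,y)\in S$ with $x\in\operatorname{dom}f$ and $Tx\in W$, and put $d=\alpha-h_p(x)-\langle\lambda,y\rangle$. By (4),
$$d\le\rho_n(y)-[\psi_n(Tx)+w(Tx)-\alpha]\qquad\forall n.\tag{6}$$
It follows that $d\le\rho_n(y)$ whenever $\nu(y)\le c_n$. This is immediate if $n=1$ or $Tx\in W_n$. In the remaining case, (6) with index $1$ gives $d\le\nu(y)-c_n\le0$.

If $\nu(y)=0$, then $d\le0$. Otherwise take $n$ with $c_{n+1}<\nu(y)\le c_n$. Then
$$d\le\rho_n(y)\le\rho_n(y)-c_{n+1}^2+\nu(y)^2\le\omega(y).$$
This proves (2). □

We now pass to global duality. It requires only the following consequence of $(C(f,\mathcal A))$:

$$(R)\qquad M(q)\ne\emptyset\quad\text{for all }z\in\operatorname{dom}F\text{ and all }q\in\operatorname{ri}\partial F(z).$$

**Theorem 1.** *Let $Y$ be separable and metrizable, let $F$ be proper, let $(R)$ hold, and let $u\in C^1(\mathbb R^k)$ be Lipschitz. Then, for almost every $p\in\mathbb R^k$,*
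$$\inf_{x\in\mathcal A}h_p(x)=\max_{\lambda\in C^*,\ \omega\in\Omega}\ \inf_{(x,y)\in S}\,[h_p(x)+\langle\lambda,y\rangle+\omega(y)].\tag{7}$$
*For almost every $p$ with $v(P_p)>-\infty$, the function $F+w_p$ has a unique minimizer $z$, and the multipliers occurring in optimal dual solutions are exactly the elements of $M(p-\nabla u(z))$. If $Y$ is normed and $Y^*$ is norm separable, each of them occurs together with some $\omega(y)=o(\|y\|)$.*

**Proof.** If $v(P_p)=-\infty$, then (7) follows from weak duality. The other vectors $p$ form the domain of $(F+u)^*$. By (F1) we may assume that $p$ is an interior point of this domain at which $(F+u)^*$ is differentiable. We may also assume that Lemma 6 applies to $p$. Write $w=w_p$.

Interiority gives $F+w\ge\varepsilon|\cdot|-c$ for some $\varepsilon>0$ and $c\in\mathbb R$. So $F+w$ has a minimizer $z$, and differentiability makes it unique. Put $\alpha=v(P_p)$ and $q=p-\nabla u(z)$.

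By Lemma 6, $M(q)\ne\emptyset$. Fix $\lambda\in M(q)$, and take $\omega$ and an open $W$ satisfying (2). In view of Lemma 5, it remains to extend (2) to all of $S$ by changing $\omega$ away from the origin.

Let $\ell$ be a Lipschitz constant of $w$, and put $K=B_{\ell+\varepsilon}$. Then $q\in\operatorname{int}K$, and $\varphi=\varphi_K$ satisfies
$$\varphi(s)+w(s)\ge\min_{s'}\,[F(s')+w(s')+\varepsilon|s-s'|].$$
The right-hand side is at least $\varepsilon|s|-c$, and it exceeds $\alpha$ for $s\ne z$. As $\varphi+w$ is continuous, there is $\beta>0$ with
$$\varphi(s)+w(s)\ge\alpha+2\beta(1+|s|)\qquad\forall s\notin W.\tag{8}$$

Put $D=\{a\in K:M(a)\ne\emptyset\}$ and $O=\operatorname{int}K\cap\operatorname{ri}\operatorname{dom}F^*$. Each point of $O$ belongs to some $\partial F(s)$, so $(R)$ shows that $D\cap O$ is dense in $O$. The function $F^*$ is continuous on $O$, and $O$ is the relative interior of $K\cap\operatorname{dom}F^*$. Therefore
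$$\varphi(s)=\sup_{a\in D}\,[\langle a,s\rangle-F^*(a)].$$
So the equi-Lipschitz functions $\chi_j=\psi_{K,V_j^\circ}$, which are defined for large $j$, increase to $\varphi$ uniformly on bounded sets. We claim that, for some $j$,
$$\varphi(s)-\chi_j(s)\le\beta(1+|s|)\qquad\forall s.\tag{9}$$

Suppose that, for each $j$, a point $s_j$ violates (9). Then $|s_j|\to\infty$, and $s_j/|s_j|\to e$ along a subsequence. Along it, $\liminf\chi_j(s_j)/|s_j|\ge\langle a,e\rangle$ for every $a\in D$. On the other hand $\varphi\le\sigma_D-\min_KF^*$, so $\limsup\varphi(s_j)/|s_j|\le\sigma_D(e)$. Thus $\varphi(s_j)-\chi_j(s_j)=o(|s_j|)$, a contradiction.

By (4), (8) and (9), we have $h_p(x)+\sigma_{V_j^\circ}(y)\ge\alpha+\beta$ whenever $(x,y)\in S$ and $Tx\notin W$. Add to $\omega$ the continuous convex function
$$y\mapsto\max\{\sigma_{V_j^\circ}(y)-\langle\lambda,y\rangle-\beta,\,0\},$$
which vanishes near $0$. The inequality in (2) then holds on all of $S$. □

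The announced characterizations follow.

**Theorem 2.** *Let $Y$ be separable and metrizable. Then $(C(f,\mathcal A))$ is equivalent to the following property. For every $x^*\in X^*$, every $k\ge0$, every continuous linear $T:X\to\mathbb R^k$ and every Lipschitz $u\in C^1(\mathbb R^k)$, equality (7) with $f+x^*$ in place of $f$ holds for almost every $p\in\mathbb R^k$.*

**Proof.** Assume $(C(f,\mathcal A))$, and form $F$ and $M$ with $f+x^*$. We may suppose that $F$ is proper. By Theorem A(a), $M(q)\ne\emptyset$ for all $q\in\operatorname{dom}F^*$, so Theorem 1 applies. For the converse take $k=0$, and use Remark 1 and Theorem A(a). □

**Theorem 3.** *Let $Y$ be separable and metrizable. The following statements are equivalent:*

(i) *$(C(0,\mathcal A))$ holds;*

(ii) *for every $f$ satisfying $(CC)$, every $k\ge0$, every continuous linear $T:X\to\mathbb R^k$ and every Lipschitz $u\in C^1(\mathbb R^k)$, equality (7) holds for almost every $p\in\mathbb R^k$.*

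*In this case the optimal multipliers are described by Theorem 1.*

**Proof.** If (i) holds and $f$ satisfies $(CC)$, Theorem A(c) gives $(C(f,\mathcal A))$, and we argue as in Theorem 2. Conversely, apply (ii) with $k=0$ and $f\in X^*$, and use Remark 1 and Theorem A(a). □

*Remark 2.* For $k=0$, Theorems 2 and 3 reduce to Theorems 1 and 2 of [3], which need no assumption on $Y$. If $T(U)$ is bounded, $u$ need not be Lipschitz, because it can be cut off outside a large ball.

*Remark 3.* The smoothness of $u$ cannot be omitted. For $X=U=Y=\mathbb R$, $C=\{0\}$, $g(x)=Tx=x$, $f=0$ and $u=-|\cdot|$, equality (7) fails for every $p$.

In the next three examples $X=\mathbb R^2$ and $Tx=x_1$. The first shows that "almost every" is the best possible conclusion. It repeats, on infinitely many scales, an effect of nonunique multipliers known from Gauvin and Tolle [12].

**Example 1.** *For every null set $N\subseteq[0,1]$ there is a problem with two convex $C^1$ inequalities satisfying Slater's condition, a linear $f$ and a Lipschitz $u\in C^1(\mathbb R)$, for which (7) fails at all $p\in N$.*

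Choose a family $\mathcal I$ of closed dyadic subintervals of $[0,1]$, of finite total length, such that each point of $N$ lies in arbitrarily short members of $\mathcal I$. Let $G$ be a primitive of the Cantor function, the latter being extended by $0$ and $1$ to the whole line.

An interval $I\in\mathcal I$ of length $2^{-n}$ is the image under $G'$ of an interval of length $3^{-n}$ from the Cantor construction. Let $J_I$ be the open middle third of that interval. The sets $J_I$ are disjoint, and
$$G(s)-ps\le\min_{r}\,[G(r)-pr]+6^{-n}\qquad\forall p\in I,\ s\in J_I.$$

By rescaling a fixed bump, take nonnegative $C^2$ functions $b_{I,1}$ and $b_{I,2}$ supported in the left and right halves of $J_I$. They can be chosen with maximum $3\cdot6^{-n}$ and with $|b_{I,i}''|\le\kappa(3/2)^n$, where $\kappa$ is an absolute constant. Let $\varphi$ be a second primitive of the integrable function that equals $\kappa(3/2)^n$ on each $J_I$ and $0$ elsewhere. Put $U=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and
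$$g_i(x)=\varphi(x_1)-\sum_{I\in\mathcal I}b_{I,i}(x_1)-x_2,\qquad f(x)=x_2,\qquad u=G-\varphi .$$
The functions $g_i$ are convex and $C^1$, and $\mathcal A=\operatorname{epi}\varphi$.

Let $p\in N$, and suppose that $(\lambda,\omega)$ realizes (7). Take $I\in\mathcal I$ containing $p$, a maximizer $s$ of $b_{I,1}$, and $t=3\cdot6^{-n}$. The point $x=(s,\varphi(s)-t)$ satisfies $g(x)=(0,t)$ and $h_p(x)\le v(P_p)-2t/3$. Letting $n\to\infty$ gives $\lambda_2\ge2/3$, and in the same way $\lambda_1\ge2/3$.

Now add $(0,t)$ to an optimal solution and take $y=(-t,-t)$. Letting $t\downarrow0$ gives $\lambda_1+\lambda_2\le1$, a contradiction.

This system has the global error bound $\operatorname{dist}(x,\mathcal A)\le\max\{g_1(x),g_2(x),0\}$. So all these problems are calm, although (7) fails.

**Example 2.** *No augmenting function can be prescribed in advance. In particular, quadratic ones do not suffice.*

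Let $U=[-1,1]\times\mathbb R$, $Y=\mathbb R$, $C=\{0\}$ and $g(x)=x_2$. This polyhedral system satisfies $(C(0,\mathcal A))$. Given $\omega_0\in\Omega$, put $a_n=1/n!$ and choose $t_n\downarrow0$ so fast that
$$t_n\sum_{m<n}a_m/t_m=o(a_n),\qquad\omega_0(\pm t_n^2/a_n)\le t_n^2/n.$$
Define
$$b(s)=\sum_na_n\sin(s/t_n),\qquad f(x)=\sup_{s\in\mathbb R}\,[sx_1-s^2/2-b(s)x_2],\qquad u(s)=-\tfrac{9}{20}s^2 .$$
Let $|p|<1/10$ and $q=10p$. The solution of $(P_p)$ is $(q,0)$. The finite convex function $f$ has gradient $(q,-b(q))$ there, so $M(q)=\{b(q)\}$.

With $\theta_n=q/t_n$ we have
$$\big|\,[b(q+t_nr)-b(q)]/a_n-\sin(r+\theta_n)+\sin\theta_n\big|\le\varepsilon_n(1+|r|),\qquad\varepsilon_n\to0.$$
Choose $\eta_n=\pm1$ with $\eta_n\sin\theta_n\le0$, and $\xi_n\in[-\pi,\pi]$ with $\eta_n\sin(\xi_n+\theta_n)=1$. For $y_n=\eta_nt_n^2/a_n$ and $x=(q+t_n\xi_n,\,y_n)$ we obtain
$$\frac{h_p(x)-v(P_p)+b(q)y_n}{t_n^2}\le\frac{\pi^2}{20}+\sup_r\Big[-\frac{(r-\xi_n)^2}2-\cos(r-\xi_n)+\varepsilon_n(1+|r|)\Big].$$
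The right-hand side tends to $\pi^2/20-1<-1/2$. By Lemma 5, any pair $(\lambda,\omega)$ realizing (7) has $\lambda=b(q)$, and hence $\omega(y_n)\ge t_n^2/2$ for large $n$. So no multiple of $\omega_0$ works for any $p$ with $|p|<1/10$.

**Example 3.** *The role of $Y$.* Let $U=[-1,1]\times\mathbb R$, $f(x)=x_2$, $u(s)=-s^2/4$ and
$$g(x)(s)=sx_1-s^2/2-x_2,\qquad s\in[-1,1].$$
Let $Y$ be either $C[-1,1]$ or the product space $\mathbb R^{[-1,1]}$, ordered pointwise. Every linear function bounded below on $\mathcal A$ has a multiple of a point evaluation as a multiplier. So $(C(0,\mathcal A))$ holds in both cases.

Let $|p|<1/2$ and $q=2p$. For small $t>0$ put $x=(q+t,\,q^2/2+qt)$ and $y=\max\{g(x),0\}$. Then $h_p(x)=v(P_p)-t^2/4$. The function $y$ has maximum $t^2/2$ and vanishes outside $(q,q+2t)$.

In $C[-1,1]$ the only multiplier is evaluation at $q$, so $\omega(y)\ge\|y\|/2$ is necessary. Hence the last assertion of Theorem 1 fails without separability of $Y^*$.

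In the product space, every $\lambda\in Y^*$ and every $\omega\in\Omega$ depends on finitely many coordinates. Both therefore vanish at $y$ for small $t$, and (7) fails for all $|p|<1/2$. Hence metrizability cannot be omitted.

**Example 4.** *Finite rank cannot be omitted.* Let $X=\ell_2$, let $U$ be the closed ball of radius $2$ about $0$, and let $Y=\mathbb R$ and $C=\mathbb R_+$. For a unit vector $e$, let $n(e)$ be the largest index $n$ with $e_n>1/2$, or $1$ if there is none. Put
$$g(x)=\sup_{\|e\|=1}\frac{\langle e,x\rangle-1}{n(e)}.$$
Then $g$ is convex and Lipschitz, and $\mathcal A$ is the unit ball. The objective function $-\langle e,\cdot\rangle$ has the multiplier $n(e)$, so $(C(0,\mathcal A))$ holds.

For $h(x)=-\|x\|^2-\langle p,x\rangle$ the primal value is $-1-\|p\|$. At twice the $n$-th basis vector we have $g\le1/n$ and $h=-4-2p_n$. So the value of $(D_a)$ is at most $-4$, and there is a duality gap for all $\|p\|<3$.

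## 4 Characterizations for total augmented Lagrange duality

We turn to problems with a known solution, which may now be only a local one. Call $\bar x\in\mathcal A\cap\operatorname{dom}f$ a *$T$-local solution* of $(P_p)$ if it minimizes $h_p$ over $\mathcal A\cap T^{-1}(W)$ for some neighbourhood $W$ of $T\bar x$. Global solutions are of this kind. If $X=\mathbb R^k$ and $T$ is the identity, so are all local solutions.

We say that $\lambda\in C^*$ gives *local total duality* at $\bar x$ if, for some $\omega\in\Omega$ and some neighbourhood $W$ of $T\bar x$,
$$h_p(\bar x)=\min\{h_p(x)+\langle\lambda,y\rangle+\omega(y):\ (x,y)\in S,\ Tx\in W\}.$$
The Karush–Kuhn–Tucker conditions at $\bar x$ are
$$\lambda\in C^*,\qquad(\lambda g)(\bar x)=0,\qquad T^*(p-\nabla u(T\bar x))\in\partial(f+\delta_U+(\lambda g))(\bar x).\tag{10}$$

**Theorem 4.** *Let $Y$ be separable and metrizable. Then $(GBCQ(f,\mathcal A))$ is equivalent to the following property, in which $f$ is replaced by $f+x^*$. For every $x^*\in X^*$, every $k\ge0$, every continuous linear $T:X\to\mathbb R^k$, every $u\in C^1(\mathbb R^k)$ and almost every $p\in\mathbb R^k$, local total duality holds at all $T$-local solutions of $(P_p)$.*

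*In this case, for almost every $p$, the multipliers giving local total duality at such a solution are exactly those satisfying (10).*

**Proof.** Assume $(GBCQ(f,\mathcal A))$. This condition is invariant under adding $x^*$ to $f$, so we may take $x^*=0$.

Let $\bar x$ be a $T$-local solution and put $z=T\bar x$. Then $F_0(z)=f(\bar x)$, and $z$ is a local minimizer of $F_0+w_p$. If $F_0$ took the value $-\infty$, by convexity it would do so arbitrarily near $z$, which is impossible. So $F$ is proper. By the continuity of $w_p$, we have $F(z)=f(\bar x)$, and $z$ is a local minimizer of $F+w_p$.

For $q\in\partial F(z)$, the function $f-\langle q,T\cdot\rangle$ attains its infimum over $\mathcal A$ at $\bar x$. By Theorem A(b), $M(q)\ne\emptyset$. Moreover, $\lambda\in M(q)$ means that $\lambda\in C^*$ and
$$f(x)+(\lambda g)(x)\ge f(\bar x)+\langle T^*q,x-\bar x\rangle\qquad\forall x\in U.$$
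Taking $x=\bar x$ forces $(\lambda g)(\bar x)=0$. So $M(p-\nabla u(z))$ is the solution set of (10). Lemmas 5 and 6 now give both assertions.

For the converse take $k=0$, and use Remark 1 and Theorem A(b). □

**Corollary 1.** *Let $Y$ be separable and metrizable. Then $(GBCQ(0,\mathcal A))$ holds if and only if every $f$ satisfying $(CC)$ has the property in Theorem 4.*

**Proof.** Combine Theorem 4 with Theorem A(c), noting that $f=0$ satisfies $(CC)$. □

In finite dimensions the condition for total duality already gives the global result, and it is needed only up to closure.

**Theorem 5.** *Let $X=\mathbb R^k$, let $T$ be the identity, and let $Y$ be separable and metrizable. Assume that*
$$\partial(f+\delta_{\mathcal A})(x)=\operatorname{cl}\mathcal N_f(x)\qquad\forall x\in\mathcal A\cap\operatorname{dom}f,$$
*and let $u\in C^1(\mathbb R^k)$. For almost every $p$, conditions (10) are solvable at every local solution of $(P_p)$, and each of their solutions gives local total duality. If $u$ is Lipschitz, all conclusions of Theorem 1 hold as well.*

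**Proof.** Here $F=f+\delta_{\mathcal A}$ and $\mathcal N_f(x)=\{q\in\partial F(x):M(q)\ne\emptyset\}$. This set is convex by (1), and it is dense in $\partial F(x)$ by assumption. So it contains $\operatorname{ri}\partial F(x)$, which is $(R)$. Apply Lemma 6, the description of $M$ in the proof of Theorem 4, and Theorem 1. □

The last result makes the interpretation as shadow prices precise. Let
$$v_p(y)=\inf\{h_p(x):\ (x,y)\in S\}$$
be the optimal value for the right-hand side $y$. The formula below is classical for convex problems. For nonconvex problems it is known under additional assumptions (see [2, Chapter 4]), and it fails in Example 1 for $p\in N$.

**Theorem 6.** *Let the hypotheses of Theorem 1 hold, with $Y$ normed. For almost every $p$ with $v(P_p)>-\infty$, and with $z$ as in that theorem,*
$$\liminf_{t\downarrow0,\ d'\to d}\frac{v_p(td')-v_p(0)}t=\sup\{-\langle\lambda,d\rangle:\ \lambda\in M(p-\nabla u(z))\}\qquad\forall d\in Y.$$

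**Proof.** Denote the left-hand side by $\zeta(d)$, and put $q=p-\nabla u(z)$. For $\lambda\in M(q)$, Theorem 1 gives $v_p(y)\ge v_p(0)-\langle\lambda,y\rangle-\omega(y)$ with some $\omega\in\Omega$. Since $\omega$ is Lipschitz near $0$, we have $\omega(td')/t\to0$. So $\zeta(d)\ge-\langle\lambda,d\rangle$.

For the reverse inequality consider the convex function
$$\vartheta(y)=\inf\{f(x)-\langle q,Tx\rangle+F^*(q):\ (x,y)\in S\}.$$
It satisfies $\vartheta(0)=0$. As $S+(\{0\}\times C)=S$, we also have $\partial\vartheta(0)=-M(q)\ne\emptyset$. By (3), $\zeta\le\vartheta$.

The function $\zeta$ is positively homogeneous and lower semicontinuous. It is therefore at most the lower semicontinuous hull of the directional derivative $\vartheta'(0;\cdot)$. That hull is the support function of $\partial\vartheta(0)$. □

## 5 Conclusions

For separable metrizable constraint spaces, the conditions of [3] characterize strong duality and local total duality also after a $C^1$ term of finite rank is added to the objective function. For the global statement this term has to be Lipschitz. The Lagrangian is augmented only by a term with derivative zero at the origin. For almost every linear perturbation, the optimal multipliers are exactly those of the convex problem obtained by linearizing the added term.

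The examples show that the exceptional set can contain any null subset of $[0,1]$ and that the augmenting function cannot be fixed in advance. They also show that neither finite rank nor metrizability can be dropped. We do not know whether separability of $Y$ is needed for the existence of one optimal multiplier.

## References

[1] J.-D. Boissonnat, F. Nielsen, R. Nock, Bregman Voronoi diagrams, *Discrete Comput. Geom.* 44 (2010), 281–307.

[2] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[3] R. I. Boţ, S.-M. Grad, G. Wanka, On strong and total Lagrange duality for convex optimization problems, *J. Math. Anal. Appl.* 337 (2008), 1315–1325.

[4] J. V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.* 29 (1991), 493–497.

[5] L. A. Caffarelli, X. Cabré, *Fully Nonlinear Elliptic Equations*, American Mathematical Society, 1995.

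[6] N. Dinh, M. A. Goberna, M. Volle, Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226.

[7] N. Dinh, T. T. A. Nghia, G. Vallet, A closedness condition and its applications to DC programs with convex constraints, *Optimization* 59 (2010), 541–560.

[8] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semi-algebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.

[9] D. Drusvyatskiy, A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.* 139 (2011), 2519–2527. Numbering as in arXiv:1005.1082.

[10] D. H. Fang, C. Li, K. F. Ng, Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming, *SIAM J. Optim.* 20 (2009), 1311–1332.

[11] D. H. Fang, C. Li, K. F. Ng, Constraint qualifications for optimality conditions and total Lagrange dualities in convex infinite programming, *Nonlinear Anal.* 73 (2010), 1143–1159.

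[12] J. Gauvin, J. W. Tolle, Differential stability in nonlinear programming, *SIAM J. Control Optim.* 15 (1977), 294–311.

[13] D. G. Larman, On a conjecture of Klee and Martin for convex bodies, *Proc. London Math. Soc.* 23 (1971), 668–682.

[14] R. J. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997), 153–179.

[15] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán, J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* 12 (1974), 268–285.

[18] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[19] A. Shapiro, J. Sun, Some properties of the augmented Lagrangian in cone constrained optimization, *Math. Oper. Res.* 29 (2004), 479–491.

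[20] J. E. Spingarn, R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979), 425–430.
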